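# Exact Round–Query Exponents for Deterministic Feasibility Testing in Generalized Linear Multiplicative Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grid algorithm of Zhang, Gao, Liu and Huang minimizes a product of $p$ positive powers of affine functions to relative error $\varepsilon$ with one batch of $O(\varepsilon^{-p})$ feasibility tests. We determine how far this count can be lowered when the instance is accessed only through such tests and $r$ successive batches, or rounds, are allowed. The number of factors, their exponents and their range are fixed, and only tests are counted. For every fixed $r$, deterministic algorithms need $\Omega(\varepsilon^{-\gamma_r})$ tests, and $O(\varepsilon^{-\gamma_r}\ln(1/\varepsilon))$ suffice, where
$$\gamma_r=\frac{p(p-1)}{2\,(p-\theta^{\,r-2})},\qquad \theta=\frac{2}{p+1}.$$
Thus the grid has the optimal order for one round, while a second round halves the exponent. A deterministic algorithm needs $\Theta(\ln\ln(1/\varepsilon))$ rounds to come within a polylogarithmic factor of the limit $\varepsilon^{-(p-1)/2}$. A randomized algorithm that never errs does so, in expectation, with 18 rounds. The same exponents $\gamma_r$ govern the deterministic approximation of a well-rounded convex body in fixed dimension by membership queries.

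## 1. Introduction

The subject of this paper is the generalized linear multiplicative program
$$(\mathrm{GLMP}):\quad \min\ f(x)=\prod_{i=1}^p f_i(x)^{\alpha_i}\quad\text{s.t. } x\in X=\{x\in\mathbb R^n: Ax\le b,\ x\ge 0\}.$$
Here $p\ge2$, every $\alpha_i$ is positive, $X$ is nonempty and bounded, and the $f_i$ are affine and positive on $X$. Write $F=(f_1,\dots,f_p)$. After scaling the factors, $F(X)\subseteq H=[1,R]^p$ for some $R>1$. We regard $p$, $\alpha$ and $R$ as fixed and known.

GLMP is NP-hard [2], but it has approximation schemes for fixed $p$ [1, 3–5]. Zhang et al. [1] place a grid of $O(\varepsilon^{-p})$ points $y$ in the outer space and ask, at each of them, whether
$$D(y)=\{x\in X: F(x)\le y\}$$
is empty. They answer this by a linear program, but their approximation guarantee uses only that its solution lies in $D(y)$. The same question is the exact form of the gap routine of Papadimitriou and Yannakakis [6]. The first algorithm of [1] fixes all its tests in advance. The second uses earlier answers to discard grid points, and its proved worst-case bound is no better. This raises the question of how much each stage of feedback can save.

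We answer it for deterministic algorithms that access the instance only through these tests. With $r$ rounds, the optimal number of tests lies between $c^r\varepsilon^{-\gamma_r}$ and $Cr\,\varepsilon^{-\gamma_r}\ln(1/\varepsilon)$, for constants $c,C>0$ (Theorems 2 and 4). The exponents are
$$\gamma_1=p,\qquad \gamma_2=\frac p2,\qquad \gamma_3=\frac{p(p+1)}{2(p+2)},\qquad\dots,\qquad \gamma_r\downarrow\frac{p-1}{2}.$$
Randomization reaches the limiting exponent in a constant number of rounds (Theorem 3). These are bounds on tests, not on running time. In particular, the lower bounds do not cover algorithms that read the constraints or exploit the optimality of a linear programming solution; see Remark 1.

The limit $(p-1)/2$ is the classical exponent of polytope approximation [7, 8], and $\theta$ is the exponent of the cap-covering theory of Bárány and Larman [9]. Our upper bound adapts the idea of balancing the volume of a cap against a polar volume, used by Arya, da Fonseca and Mount [10] and by Naszódi, Nazarov and Ryabogin [11]. Those papers approximate a known body, whereas our sampling measure must be built from the answers received so far.

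For unknown bodies, Schibler, Xue and Zhu [12] show that $q$ nonadaptive orthogonal range queries approximate a convex hull with optimal error of order $q^{-1/p}$. This parallels our case $r=1$. Har-Peled, Jones and Rahul [13] classify given points with sequential separation queries. Brânzei and Li [14] obtain exact exponents in $r$ rounds for local search and fixed points. Our contrast between deterministic and randomized rounds resembles the one for parallel maximum finding [15, 16], and the randomized algorithm uses a sample-and-filter idea in the spirit of [16, 17]. We know of no earlier determination of the exponents for $r\ge2$, either for GLMP or for convex bodies.

Section 2 describes the model and the sampling technique. Section 3 gives the algorithms, and Section 4 proves the lower bounds. Section 5 lists values of the exponent and treats convex bodies. Section 6 concludes.

## 2. Equivalent Problem and Its Sampling Technique

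Throughout, $c$ and $C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend on the fixed parameters but never on $r$ or $\varepsilon$. We assume that $\varepsilon$ is below a sufficiently small such constant. The Euclidean norm is $|\cdot|$.

Summing geometric series gives two expressions for the exponent:
$$\frac p{\gamma_r}=1+\sum_{j=0}^{r-2}\theta^j,\qquad \frac1{\gamma_r}=\sum_{k=1}^{r-1}\theta^k+\frac{\theta^{r-1}}p. \tag{1}$$
The first will arise from the algorithm and the second from the lower bound.

### 2.1. The Equivalent Problem and Its Properties

**Definition 1.** A *test* at $y\in\mathbb R^p$ *rejects* if $D(y)=\emptyset$. Otherwise it *accepts* and returns an arbitrary witness $x\in D(y)$, together with $F(x)$. An *$r$-round algorithm* submits $r$ batches of tests, each of which may depend on the answers to earlier batches. It has no other access to $X$ or $F$. It must return $\hat x\in X$ with $f(\hat x)\le(1+\varepsilon)\min_Xf$. The least worst-case number of tests of a deterministic $r$-round algorithm is denoted by $N_r(\varepsilon)$.

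Put $\rho=\sum_i\alpha_i$ and
$$\Lambda(y)=\sum_{i=1}^p\frac{\alpha_i}{\rho}\ln y_i,\qquad \tau=\frac{\ln(1+\varepsilon)}\rho,\qquad B=[1,R+1]^p.$$
For $S\subseteq\mathbb R^p$, write $\langle S\rangle=\operatorname{conv}S+\mathbb R^p_+$. A test at $y\in B$ accepts exactly when $y$ belongs to the convex body
$$K=\langle F(X)\rangle\cap B.$$
This body contains a translate of $[0,1]^p$. The minimum $\Lambda^*$ of $\Lambda$ on $K$ is attained at some $y^*\in F(X)$. It suffices to find an accepted $y$ with $\Lambda(y)\le\Lambda^*+\tau$ and return its witness.

On $B$ we have $c\le|\nabla\Lambda|\le1$. With $\kappa=\min_i\alpha_i/(2\rho(R+1)^2)$, all $v,y\in B$ satisfy
$$\Lambda(y)\le\Lambda(v)+\nabla\Lambda(v)\cdot(y-v)-\kappa|y-v|^2, \tag{2}$$
$$\Lambda(y)\ge\Lambda(v)+\kappa|y-v|\qquad\text{if } y\ge v. \tag{3}$$

The *cap* of $K$ with normal $\xi\ne0$ and depth $t>0$ is
$$K(\xi,t)=\{y\in K:\ \xi\cdot(y-y^0)\le t\},$$
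where $y^0$ minimizes $\xi\cdot y$ on $K$. Caps with a given normal are nested, and there is exactly one of each volume in $(0,\operatorname{vol}K]$. For $0<s\le t$, convexity gives
$$y^0+\tfrac st\,\big(K(\xi,t)-y^0\big)\subseteq K(\xi,s),\qquad \operatorname{vol}K(\xi,s)\ge(s/t)^p\operatorname{vol}K(\xi,t). \tag{4}$$
Let $L$ be the diameter of $B$. If $|\xi|\le1$, then $K(\xi,L)=K$, and therefore
$$K(\xi,s)\text{ contains an axis-parallel cube of side }s/L\qquad(0<s\le L). \tag{5}$$

Fix a constant $\Gamma$. Call $\xi$ *curved* if $0<|\xi|\le1$ and $\operatorname{vol}K(\xi,t)\le\Gamma t^{(p+1)/2}$ for all $t>0$.

**Lemma 1.** *For a suitable $\Gamma$, the vector $\xi^*=\nabla\Lambda(y^*)$ is curved. Moreover, $\Lambda\le\Lambda^*+t$ on $K(\xi^*,t)$.*

*Proof.* By first-order optimality, $y^*$ minimizes $\xi^*\cdot y$ on $K$. For $y\in K(\xi^*,t)$, inequality (2) gives
$$\Lambda^*\le\Lambda(y)\le\Lambda^*+t-\kappa|y-y^*|^2.$$
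Thus the cap lies in a ball of radius $\sqrt{t/\kappa}$ and in a slab of width $t/|\xi^*|=O(t)$. ∎

### 2.2. Sampling Techniques

This subsection and Theorem 1 use only that $K$ is a convex body that lies in a fixed box $B$ and contains a translate of $[0,1]^p$.

We use the $\varepsilon$-net theorem [18; 19, Section 10.2] in the following form. For every Borel probability measure on $\mathbb R^p$ and every $N\ge2$, some set of $O(N\ln N)$ points meets every simplex of measure at least $1/N$.

We also use a standard fact about a simplex $\Delta=\operatorname{conv}\{v_0,\dots,v_p\}$. Replacing $v_i$ by the point $y=v_0+\sum_{j=1}^p u_j(v_j-v_0)$ multiplies the volume by $|u_i|$. Hence, if $\Delta$ is a largest simplex in a convex body $Q$, then
$$Q\subseteq\Big\{v_0+\sum_{j=1}^p u_j(v_j-v_0):\ |u_j|\le1\Big\},\qquad \operatorname{vol}Q\le2^pp!\operatorname{vol}\Delta. \tag{6}$$

A *density* will mean a nonnegative measurable function with integral at most 1.

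**Lemma 2.** *There is $\beta=\beta(p)\in(0,1)$ with the following property. For every density $\mu$ and every $N\ge2$, there is a set $T=T(\mu,N)$ of $O(N\ln N)$ points such that*
$$\operatorname{vol}\operatorname{conv}(T\cap Q)\ge\beta\operatorname{vol}Q$$
*for every convex body $Q$ on which $\mu\ge1/(N\operatorname{vol}Q)$.*

*Proof.* Let $\Delta$ be a largest simplex in $Q$, and consider its corner copies $v_i+\sigma(\Delta-v_i)$ for $0\le i\le p$. By continuity and affine invariance, there is $\sigma=\sigma(p)\in(0,1)$ such that any choice of one point from each copy spans volume at least $\frac12\operatorname{vol}\Delta$. By (6), each copy has $\mu$-mass at least $c/N$. Apply the net theorem, with this threshold, to the normalization of $\mu$. If $\mu$ has integral zero, take $T=\emptyset$. ∎

Say that $P$ *fills* $Q$ if $\operatorname{vol}(P\cap Q)\ge\beta\operatorname{vol}Q$. To *test* a set means to test its points that lie in $B$. After $T(\mu,N)$ has been tested, the convex hull of the accepted points fills every $Q\subseteq K$ covered by Lemma 2.

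Now let $P$ be a known polytope and $w>0$, with $\operatorname{vol}P\ge\beta w$. For $\zeta\neq0$, let $P_\zeta$ be the cap of $P$ with normal $\zeta$ and volume $\beta w$. Define
$$E_{P,w}(\zeta)=\{y\in\mathbb R^p:\ \operatorname{vol}\operatorname{conv}(P_\zeta\cup\{y\})\le2^pw\}.$$
Let $\Xi$ be the ball of radius $L+1$ about the origin. Let $\mu_{P,w}$ be the average, over $\zeta\in\Xi\setminus\{0\}$, of the uniform probability densities on the sets $E_{P,w}(\zeta)$. Measurability follows from the continuity of $\zeta\mapsto P_\zeta$. If $\operatorname{vol}P<\beta w$, all densities built from $P$ and $w$ are taken to be zero.

**Lemma 3.** *Each $E_{P,w}(\zeta)$ lies in a parallelepiped of volume $O(w)$.*

*Suppose further that $P\subseteq K$ fills a cap $Q=K(\xi,t)$ of volume $w$, where $0<|\xi|\le1$ and $t\le L$. Then $Q\subseteq E_{P,w}(\zeta)$ for all $\zeta$ in a subset of $\Xi$ that contains $\xi$ and has volume at least $ct^p/w$. Consequently,*
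$$\mu_{P,w}\ge c\,t^p/w^2\quad\text{on }Q. \tag{7}$$

*Proof.* By (6), a largest simplex in $P_\zeta$ has volume between $cw$ and $w$. Replacing one of its vertices by a point of $E_{P,w}(\zeta)$ gives volume at most $2^pw$. The coordinates $u_j$ of that point are therefore bounded by a constant, which proves the first assertion.

Next take a largest simplex $\Delta$ in $Q$, with vertices $v_0,\dots,v_p$. Consider the vectors $\omega$ with
$$|\omega\cdot(v_j-v_0)|\le \frac{t}{8p}\qquad(j=1,\dots,p).$$
They form a set of volume $(t/4p)^p/(p!\operatorname{vol}\Delta)\ge ct^p/w$. By (6), each of them satisfies $|\omega\cdot(y-y')|\le t/4$ for all $y,y'\in Q$. By (5) we have $|\omega|\le L/4$, so $\zeta=\xi+\omega$ belongs to $\Xi$. We discard $\zeta=0$ if it occurs.

Let $y^0$ minimize $\xi\cdot y$ on $K$. By (4),
$$|\omega\cdot(y-y^0)|\le\tfrac14\max\{t,\ \xi\cdot(y-y^0)\}\qquad(y\in K).$$
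It follows that the convex set $Q'=\{y\in K:\zeta\cdot(y-y^0)\le5t/4\}$ satisfies $Q\subseteq Q'\subseteq K(\xi,2t)$. In particular, $\operatorname{vol}Q'\le2^pw$.

Since $P\subseteq K$ fills $Q$, the set $P\cap Q'$ is a cap of $P$ with normal $\zeta$ and volume at least $\beta w$. It therefore contains $P_\zeta$. For $y\in Q$ we obtain $\operatorname{conv}(P_\zeta\cup\{y\})\subseteq Q'$, and so $y\in E_{P,w}(\zeta)$. Each such $\zeta$ contributes a density of at least $c/w$ on $Q$, which gives (7). ∎

## 3. Analysis of the Algorithms

### 3.1. Approximation Algorithm

Every round after the first applies the same rule. The algorithm does not need to know which normal is relevant.

**Algorithm 1.**

- **Step 0 (initialization).** Set $N=\tau^{-\gamma_r}$, $w_0=1$ and $k=1$. Let $\mu_0$ be uniform on $B$, and let $C_0$ be a sufficiently large constant.
- **Step 1.** Test $T(\mu_{k-1},C_0N)$. Let $P_k$ be the convex hull of all points accepted so far. If $k=r$, stop.
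- **Step 2.** Set $w_k=w_{k-1}^{\theta}/N$ and $\mu_k=\mu_{P_k,w_k}$. Increase $k$ by one and go to Step 1.

**Theorem 1.** *Let $0<\tau\le1/2$. Algorithm 1 makes $O(r\tau^{-\gamma_r}\ln(1/\tau))$ tests in $r$ rounds. For every curved $\xi$, it finds an accepted point in $K(\xi,\tau)$.*

*Proof.* The count follows from Lemma 2 and $\gamma_r\le p$. Since a linear function attains its minimum on $P_r$ at an accepted point, it suffices to show that $P_r$ meets $K(\xi,\tau)$.

If $r=1$, then (5) gives $\mu_0\operatorname{vol}K(\xi,\tau)\ge c\tau^p=c/N$, and Lemma 2 applies.

Let $r\ge2$. The numbers $w_k=N^{-(1+\theta+\dots+\theta^{k-1})}$ decrease. Let $Q_k$ be the cap with normal $\xi$ and volume $w_k$, and let $t_k\le L$ be its depth. We claim that $P_k$ fills $Q_k$ for $1\le k\le r-1$.

For $k=1$, this follows from $\mu_0w_1\ge c/N$. Suppose it holds for some $k<r-1$. Since $\xi$ is curved, $t_k\ge cw_k^\theta$. Using (7) and $p\theta-2=-\theta$, we get
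$$\mu_k\ge cw_k^{-\theta}=\frac{c}{Nw_{k+1}}\quad\text{on }Q_k\supseteq Q_{k+1}.$$
Lemma 2 now gives the claim for $k+1$. The constants do not depend on $k$.

For the last round, write $w=w_{r-1}$ and $t=t_{r-1}$. If $t\le\tau$, then $P_{r-1}$ already meets $K(\xi,\tau)$. Otherwise, (4) and (7) show that on $K(\xi,\tau)$,
$$\mu_{r-1}\cdot\operatorname{vol}K(\xi,\tau)\ \ge\ c\,\frac{t^p}{w^2}\Big(\frac\tau t\Big)^pw\ =\ c\,\frac{\tau^p}{w}\ =\ \frac cN.$$
The unknown depth $t$ cancels, and the last equality is the first identity in (1). By Lemma 2, $P_r$ fills $K(\xi,\tau)$. ∎

**Theorem 2.** *For every $r\ge1$, $\ N_r(\varepsilon)\le Cr\,\varepsilon^{-\gamma_r}\ln(1/\varepsilon)$.*

*Proof.* Run Algorithm 1 and return the witness of an accepted point with the least value of $\Lambda$. By Lemma 1 and Theorem 1, this value is at most $\Lambda^*+\tau$. ∎

### 3.2. Acceleration by Randomization

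Put $G=e^\Lambda/R$, $G^*=G(y^*)$ and $\delta=\tau/(4R)$. Since $G^*\ge1/R$, it suffices to find an accepted point with $G\le G^*+4\delta$.

The function $G$ is concave and positively homogeneous. For $v\in H$, its tangent function $\ell_v(y)=\nabla G(v)\cdot y$ satisfies $\ell_v\ge G$, and $0<|\nabla G(v)|\le1$. Let $V$ be a grid of mesh $c\sqrt\delta$ on $\{v\in H:\min_iv_i=1\}$, so that $|V|=O(\delta^{-(p-1)/2})$.

Taylor's theorem at a grid point $v$ near $y^*/\min_iy_i^*$, together with homogeneity, gives $\ell_v(y^*)\le G^*+\delta$. Let $m(v)=\min_K\ell_v$, and let $v^*$ minimize $m$ on $V$. Then
$$G^*\le m(v^*)\le G^*+\delta. \tag{8}$$
Also, $0\le m(v)\le|y^*|\le L$ for every $v\in V$.

**Proposition 1.** *Given $v\in V$, an accepted point with $\ell_v\le m(v)+\delta$ can be found deterministically in eight rounds with $O(\delta^{-(p-1)/4}\ln(1/\delta))$ tests.*

*Proof.* Let $\xi=\nabla G(v)$ and $N=(L/\delta)^{p/8}$. We maintain that, after round $k$, the hull $P$ of the accepted points fills the cap with normal $\xi$ and volume $w=N^{-k}$.

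In the first round, test $T(\mu_0,C_0N)$. In each later round, test $T(\mu,C_0N)$, where $\mu$ is uniform on $E_{P,w}(\xi)$. By Lemma 3, $\mu\ge c/w$ on the current cap, so Lemma 2 preserves the invariant.

After eight rounds the cap has volume $(\delta/L)^p$, so by (5) it lies in $K(\xi,\delta)$. Finally, $p/8\le(p-1)/4$. ∎

**Proposition 2.** *Given $a\le L$, a deterministic two-round procedure with $O(\delta^{-(p-1)/2}\ln^3(1/\delta))$ tests has the following property. If $a\ge m(v^*)+\delta$, it finds an accepted point with $\ell_{v^*}\le a$. The procedure does not need to know $v^*$.*

*Proof.* Put $N=\delta^{-(p-1)/2}$ and $\mathcal D=\{2^j\delta: j\ge0,\ 2^j\delta\le L\}$. For $t\in\mathcal D$, define
$$w_t=\frac{t}{2^pLN},\qquad \Sigma_t=\{y\in B:\ |G(y)-a|\le3t\}.$$
Call the direction of the last coordinate vertical. Since $\partial G/\partial y_p\ge c$ on $B$, every vertical line meets $\Sigma_t$ in length $O(t)$. In particular, $\operatorname{vol}\Sigma_t=O(t)$.

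The two rounds test $T(\mu,C_0N)$ for the following densities $\mu$. A uniform density on a null set is read as zero.

1. For each $t\in\mathcal D$, use the uniform density on $\Sigma_t$. Let $P$ be the hull of the points accepted by the end of this round.
2. For each pair $\lambda<t$ in $\mathcal D$, use the average over $\zeta\in\Xi\setminus\{0\}$ of the uniform densities on $E_{P,w_t}(\zeta)\cap\Sigma_\lambda$.

This gives the stated number of tests.

Suppose $a\ge m(v^*)+\delta$, and put $\xi=\nabla G(v^*)$. Choose $\lambda\in\mathcal D$ with $\lambda\le a-m(v^*)<2\lambda$. It suffices to find an accepted point in $K(\xi,\lambda)$. By (8) and $G\le\ell_{v^*}$, we have $K(\xi,t)\subseteq\Sigma_t$ for all $t\in\mathcal D$ with $t\ge\lambda$.

Let $t\ge\lambda$ be the least member of $\mathcal D$ with $\operatorname{vol}K(\xi,t)\ge w_t$. It exists because, by (5), the largest member of $\mathcal D$ gives volume at least $2^{-p}$. Let $Q\subseteq K(\xi,t)$ be the cap with normal $\xi$ and volume $w=w_t$. By Lemma 2, the first round makes $P$ fill $Q$. If $t=\lambda$, we are done.

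Otherwise, $t/2\ge\lambda$ and $\operatorname{vol}K(\xi,t/2)<w$. Hence $Q$ has depth in $(t/2,t]$ and contains $K(\xi,\lambda)$. By Lemma 3, $Q\subseteq E_{P,w}(\zeta)$ for a set of $\zeta$ of volume at least $ct^p/w$.

For each such $\zeta$, the parallelepiped enclosing $E_{P,w}(\zeta)$ contains a vertical segment of length $t/(2L)$, by (5). The volume of a convex body is at least $1/p$ times the length of a vertical chord times the area of its vertical projection. The parallelepiped thus has a projection of area $O(w/t)$, and
$$\operatorname{vol}\big(E_{P,w}(\zeta)\cap\Sigma_\lambda\big)=O(w\lambda/t).$$
On $K(\xi,\lambda)$, the second-round density for the pair $(\lambda,t)$ therefore satisfies
$$\mu\cdot\operatorname{vol}K(\xi,\lambda)\ \ge\ c\,\frac{t^p}{w}\cdot\frac{t}{w\lambda}\cdot\Big(\frac\lambda t\Big)^pw\ =\ c\,\lambda^{p-1}\frac tw\ \ge\ c\,\delta^{p-1}N\ =\ \frac cN.$$
Lemma 2 finishes the proof. ∎

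**Algorithm 2.**

- **Step 1.** Draw $s=\lceil\sqrt{|V|}\rceil$ independent uniform elements of $V$, and apply Proposition 1 to them in parallel. Let $U$ be the least value of $\ell_v(y)$ over sampled $v$ and accepted $y$.
- **Step 2.** Apply Proposition 2 with $a=U-2\delta$. Let $V'$ consist of those $v\in V$ for which some accepted point has $\ell_v\le a$.
- **Step 3.** Apply Proposition 1 in parallel to all $v\in V'$. Return the witness of an accepted point with the least value of $G$.

**Theorem 3.** *Algorithm 2 uses at most 18 rounds and always returns a $(1+\varepsilon)$-approximate solution. Its expected number of tests is $O(\varepsilon^{-(p-1)/2}\ln^3(1/\varepsilon))$.*

*Proof.* The number of rounds is at most $8+2+8$. Let $m_0$ be the least value of $m$ on the sample. Then $m_0\le U\le m_0+\delta$, so $a<m_0\le L$.

If $a<m(v^*)+\delta$, then by (8) Step 1 has found a point with $G\le U<G^*+4\delta$. Otherwise $v^*\in V'$, and Step 3 finds a point with $G\le G^*+2\delta$.

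Every $v\in V'$ has $m(v)<m_0$. By symmetry, a further uniform element of $V$ is strictly better than all $s$ sampled elements with probability at most $1/(s+1)$. Hence $\mathbb E|V'|\le\sqrt{|V|}$, and the count follows from Propositions 1 and 2. ∎

## 4. Analysis of the Complexity from Below

The following lemma limits where the points of a convex hull can have a small objective value. Its two length scales correspond to the intermediate rounds and to the last round.

**Lemma 4.** *Let $J=\lceil2/\sqrt\kappa+1/\kappa\rceil$ and $0<\eta\le1$. Let $S,Z\subseteq H$, with $\Lambda\ge a$ on $Z$ and $\Lambda\ge a+\eta$ on $S$. Let $y\in H\cap\langle S\cup Z\rangle$. Then $\Lambda(y)\ge a$, and the following hold.*

1. *If $\Lambda(y)<a+\eta$, then $y$ is within distance $J\sqrt\eta$ of a point of $Z$.*
2. *If $Z=\{z\}$ and $\Lambda(y)\le a+s$ with $s\le\eta/2$, then $|y-z|\le Js/\sqrt\eta$.*

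*Proof.* Write $y\ge\bar y=\sum_j\lambda_jy^j$, a convex combination of points of $S\cup Z$. Let $\lambda$ be the total weight on $S$. Averaging (2) with $v=\bar y$ and applying (3) gives
$$\Lambda(y)-a\ \ge\ \lambda\eta+\kappa\sum_j\lambda_j|y^j-\bar y|^2+\kappa|y-\bar y|. \tag{9}$$

In case 1, we have $\lambda<1$ and $\kappa\sum_j\lambda_j|y^j-\bar y|^2<(1-\lambda)\eta$. Thus some $y^j\in Z$ is within $\sqrt{\eta/\kappa}$ of $\bar y$. Moreover, $|y-\bar y|\le\eta/\kappa$.

In case 2, we have $\lambda\le s/\eta\le1/2$. By the Cauchy–Schwarz inequality and (9),
$$(1-\lambda)|z-\bar y|=\Big|\sum_{y^j\in S}\lambda_j(y^j-\bar y)\Big|\le\sqrt{\frac{\lambda s}\kappa}\le \frac{s}{\sqrt{\kappa\eta}}.$$
Moreover, $|y-\bar y|\le s/\kappa$. In both cases the triangle inequality completes the proof. ∎

**Theorem 4.** *For every $r\ge1$, $\ N_r(\varepsilon)\ge c^r\varepsilon^{-\gamma_r}$. The bound remains valid if a minimizer of each $f_i$ and its image under $F$ are supplied free, as in the initialization of [1]. It also remains valid if the algorithm need only output a number in $[\min_X f,\ (1+\varepsilon)\min_X f]$.*

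*Proof.* Fix a deterministic $r$-round algorithm with at most $N$ tests. We may assume $N\ge1$, since for small $\varepsilon$ the case $r=N=1$ also rules out an algorithm with no tests. Put $M=2(4J+2)^{p-1}N$.

A test with a coordinate below 1 is rejected. In any other test we may lower all coordinates above $R$ to $R$, which does not change $D(y)$. So we assume that all tests lie in $H$. Whenever we accept $y$, we return a new coordinate vector $x$ of $\mathbb R^{N+p+1}$ and define the linear map $F$ on it by $F(x)=y$.

*The invariant.* Let $S_0$ consist of the $p$ points with one coordinate equal to 1 and all others equal to $R$. They also receive coordinate vectors, which serve as the free minimizers.

Describe a point $y$ by its *projection* $(y_1,\dots,y_{p-1})$ and its *level* $\Lambda(y)$. These are smooth coordinates on the interior of $H$. Choose constants $a_0$ and $\eta_0\in(0,1]$, and a half-open cube $U_0\subset\mathbb R^{p-1}$ of side $\sqrt{\eta_0}$, with two properties. First, every pair in $U_0\times[a_0,a_0+\eta_0]$ represents a point of $H$. Second, $a_0+\eta_0\le\min_{S_0}\Lambda$. Both can be arranged near the corner $(1,\dots,1)$.

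After round $k<r$, we keep numbers $a_k,\eta_k$ and a family of *live* half-open cubes from a grid of mesh $\sqrt{\eta_k}$. Let $Z_k$ be the set of points with projection in a live cube and level in $[a_k,a_k+\eta_k)$. Let $S_k$ consist of $S_0$ and all accepted points. We maintain:

- (a) there are at least $M^{1-\theta^k}$ live cubes;
- (b) $\Lambda\ge a_k+\eta_k$ on $S_k$;
- (c) no rejected point lies in $\langle S_k\cup Z_k\rangle$.

For $k=0$, these hold with the single live cube $U_0$.

Say that a test *spoils* a grid cube if its projection is within $2J$ side lengths of that cube. One test spoils at most $(4J+2)^{p-1}=M/(2N)$ cubes of a given grid.

*Round $k$, for $1\le k<r$.* Put $q=\lceil2M^{\theta^k/2}\rceil$ and $\eta_k=\eta_{k-1}/q^2$. Split the current level interval into $q^2$ equal half-open intervals. One of them, $[a_k,a_k+\eta_k)$, contains the levels of at most $N/q^2$ tests of this round.

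Split each live cube into $q^{p-1}$ equal subcubes. Keep those that are not spoiled by the tests with levels in the chosen interval. At most $M/(2q^2)$ subcubes are lost. Since $q^{p+1}\ge M^{\theta^{k-1}}$, there were at least $M^{1-\theta^{k-1}}q^{p-1}\ge M/q^2$ of them. The number that remain is therefore at least
$$\tfrac12M^{1-\theta^{k-1}}q^{p-1}\ge M^{1-\theta^k},$$
where we used $\theta(p-1)/2=1-\theta$. This proves (a).

Accept a test of this round exactly when it lies in $\langle S_{k-1}\cup Z_k\rangle$. Since $Z_k\subseteq Z_{k-1}$, property (c) persists. Suppose an accepted test had level below $a_k+\eta_k$. By Lemma 4(1), its level would lie in the chosen interval and it would spoil a live cube. This is impossible, so (b) holds.

*The last round.* Write $\eta=\eta_{r-1}$, and put $q=\lceil4M^{\theta^{r-1}/p}\rceil$ and $s=\eta/q$. Consider the intervals $[a,a+s)$ with $a=a_{r-1}+js$ and $0\le j\le\lfloor q/2\rfloor$. One of them contains the levels of fewer than $2N/q$ tests of this round; fix it.

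Split each live cube into $q^{p-1}$ subcubes of side $s/\sqrt\eta$. Since $q^p\ge M^{\theta^{r-1}}$, there are at least $M/q$ subcubes. The tests with levels in $[a,a+s)$ spoil fewer than $M/q$ of them. Choose a point $z$ of level $a$ whose projection lies in a subcube that these tests do not spoil. Then $z\in Z_{r-1}$.

Accept a test exactly when it lies in $\langle S_{r-1}\cup\{z\}\rangle$. We have $\Lambda\ge a+\eta/2$ on $S_{r-1}$ and $s\le\eta/4$. By Lemma 4(2), an accepted test of level below $a+s$ would have its level in $[a,a+s)$ and lie within $2Js/\sqrt\eta$ of $z$. It would then spoil the chosen subcube. Hence
$$\Lambda\ge\Lambda(z)+s\quad\text{on }S_r. \tag{10}$$

*Two indistinguishable instances.* Let $X^0$ be the convex hull of the coordinate vectors used so far. Let $X^1$ be the hull of $X^0$ and one further coordinate vector, which $F$ maps to $z$. Both define GLMP instances with outcomes in $H$. By (c) and the last acceptance rule, both agree with every answer given.

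By (10) and the concavity of $\Lambda$, we have $\min_{X^0}f\ge e^{\rho s}\min_{X^1}f$. If $s>\tau$, then no output, whether a point or a number, is correct for both instances. Therefore
$$\tau\ \ge\ s\ \ge\ \frac{\eta_0}{5M^{\theta^{r-1}/p}}\prod_{k=1}^{r-1}\frac1{9M^{\theta^k}}\ \ge\ \eta_0\,9^{-r}M^{-1/\gamma_r},$$
by the second identity in (1). Since $\gamma_r\le p$ and $M=O(N)$, the theorem follows. ∎

**Corollary 1.** *Fix $k\ge2$. The least $r$ for which $N_r(\varepsilon)\le\varepsilon^{-(p-1)/2}\ln^k(1/\varepsilon)$ equals*
$$\frac{\ln\ln(1/\varepsilon)}{\ln((p+1)/2)}+O(\ln\ln\ln(1/\varepsilon)).$$

*Proof.* The formula for $\gamma_r$ gives $\gamma_r-(p-1)/2=\Theta(\theta^r)$. Let $r_0$ be the ceiling of the main term. Then $\theta^{r_0}\ln(1/\varepsilon)\le1$, so Theorem 2 meets the budget for small $\varepsilon$. If some $r\le r_0$ meets it, then Theorem 4 gives $\theta^r\ln(1/\varepsilon)=O(\ln\ln(1/\varepsilon))$. Taking logarithms proves the claim. ∎

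For completeness, the usual packing argument shows that no number of rounds lowers the limiting exponent.

**Proposition 3.** *With any number of rounds, a randomized algorithm that succeeds with probability at least $2/3$ on every instance makes $\Omega(\varepsilon^{-(p-1)/2})$ tests in expectation on some instance.*

*Proof.* Let $\eta=2\tau$, and take $a_0$ from the proof of Theorem 4. Rounding down to a fine grid gives a finite $S\subset H$ with $\Lambda\ge a_0+\eta$ on $S$ and
$$\langle S\rangle\supseteq\{y\in H:\Lambda(y)\ge a_0+2\eta\}.$$

Let $z\in H$ have level $a_0$, and put $W_z=(H\cap\langle S\cup\{z\}\rangle)\setminus\langle S\rangle$. Any $y\in W_z$ satisfies $y\ge\bar y$ for some $\bar y$ on a segment from $z$ to $\operatorname{conv}S$. The segment $[z,\bar y]$ misses $\langle S\rangle$, so its levels lie in $[a_0,a_0+2\eta)$. Applying (2) at its midpoint gives $|z-\bar y|=O(\sqrt\eta)$, and (3) gives $|y-\bar y|=O(\eta)$. Hence there are $M=\Omega(\eta^{-(p-1)/2})$ points $z$ whose sets $W_z$ are pairwise disjoint.

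Realize $S$ and the sets $S\cup\{z\}$ on faces of one simplex, as before, with identical witnesses for tests in $\langle S\rangle$. Suppose the algorithm makes $N$ tests in expectation on the instance of $S$. Then some $W_z$ is tested with probability at most $N/M$. A run that succeeds on $S$ and avoids $W_z$ fails on $S\cup\{z\}$. Thus $2/3-N/M\le1/3$. ∎

**Remark 1.** The form of access matters. If linear functions can be minimized over $X$, then by (8) one batch of $O(\varepsilon^{-(p-1)/2})$ linear programs, with objectives $\ell_v\circ F$ for $v\in V$, already suffices. This is the classical tangent-plane construction. Corollary 1 gives the number of rounds that a deterministic algorithm needs to match this count, up to logarithmic factors, from feasibility information alone.

## 5. Values of the Exponent and an Application to Convex Bodies

Table 1 lists exact values of $\gamma_r$. The first column is the exponent proved in [1] for both of its algorithms.

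*Table 1: Optimal deterministic exponents.*

| $p$ | $r=1$ | $r=2$ | $r=3$ | $r=4$ | limit |
|---|---|---|---|---|---|
| 2 | 2 | 1 | 3/4 | 9/14 | 1/2 |
| 3 | 3 | 3/2 | 6/5 | 12/11 | 1 |
| 4 | 4 | 2 | 5/3 | 25/16 | 3/2 |

These exponents also describe the cost of learning an entire convex body. We reduce to a curved body by a radial map, a variant of the device in [11]. Let $\mathbb B$ be the Euclidean unit ball.

**Theorem 5.** *Fix $p\ge2$ and $R_0\ge3\sqrt p$. Let a convex body with $\mathbb B\subseteq K\subseteq R_0\mathbb B$ be given by a membership oracle. Consider deterministic $r$-round algorithms that output a polytope $P$ with $P\subseteq K\subseteq(1+\varepsilon)P$. Their least worst-case number of queries lies between $c^r\varepsilon^{-\gamma_r}$ and $Cr\,\varepsilon^{-\gamma_r}\ln(1/\varepsilon)$.*

*Proof.* For the lower bound, take $R=2$ and all $\alpha_i=1$ in Section 2.1. The body defined there lies between the balls of radii $1/2$ and $3\sqrt p/2$ about $(5/2,\dots,5/2)$. Minimizing $\Lambda$ over an approximating polytope estimates $\Lambda^*$ from above within $O(\varepsilon)$, so Theorem 4 applies.

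For the upper bound, let $\|\cdot\|_K$ be the gauge of $K$, and put
$$K'=\{y:\|y\|_K+|y|\le1\}.$$
Then $\frac12\mathbb B\subseteq K'\subseteq\mathbb B$. A point $y$ lies in $K'$ exactly when $|y|<1$ and $y/(1-|y|)\in K$. So each query to $K'$ costs at most one query to $K$.

We show that every unit vector $\xi$ is curved for $K'$. Let $y^0$ minimize $\xi\cdot y$ on $K'$, and put $g=\xi/(\xi\cdot y^0)$ and $u=y^0/|y^0|$. Then $|g|\le2$, and $g$ is a subgradient of $\|\cdot\|_K+|\cdot|$ at $y^0$. By the sum rule, $(g-u)\cdot y\le\|y\|_K$ for all $y$.

On $K'(\xi,t)$ we have $1-2t\le g\cdot y\le1$, and hence $|y|-u\cdot y\le2t$. The cap therefore lies within distance $2\sqrt t$ of the line $\mathbb Ru$. Since $g\cdot u\ge1$, its chords parallel to $u$ have length at most $2t$. Its volume is thus $O(t^{(p+1)/2})$.

After a dilation by $\sqrt p$, Theorem 1 applies to $K'$. For $\tau=c\varepsilon$, it yields a finite set $S'\subset K'$ that meets every cap with unit normal and depth $\tau$. Comparing support functions gives $(1-2\tau)K'\subseteq\operatorname{conv}S'$.

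Let $P=\operatorname{conv}\{y/(1-|y|):y\in S'\}$. Then $P\subseteq K$, and the origin is interior to $P$. The convex function $\|\cdot\|_P+|\cdot|$ is at most 1 on $S'$, and hence on $(1-2\tau)K'$. By homogeneity,
$$(1-2\tau)\big(\|y\|_P+|y|\big)\le\|y\|_K+|y|\qquad\text{for all }y.$$
Since $|y|\le R_0\|y\|_K$, we obtain
$$\|y\|_P\le\frac{1+2\tau R_0}{1-2\tau}\,\|y\|_K\le(1+\varepsilon)\|y\|_K$$
when $c$ is small enough. ∎

## 6. Concluding Remarks

For a fixed number of factors with fixed exponents and range, the number of feasibility tests that a deterministic algorithm needs is now known up to one logarithm for every fixed number of rounds. The order $\varepsilon^{-p}$ of the grid in [1] cannot be improved without feedback. One stage of feedback reduces it to its square root, up to that logarithm, and every further stage gives a strictly smaller exponent. Randomization reaches the limiting exponent in at most 18 rounds.

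Two questions remain open. We do not know whether the logarithm in Theorem 2 is necessary for $r\ge2$. We also have not determined the least number of rounds in which a randomized algorithm reaches the exponent $(p-1)/2$.

## References

[1] B. Zhang, Y. Gao, X. Liu, and X. Huang, "An efficient polynomial time algorithm for a class of generalized linear multiplicative programs with positive exponents," *Mathematical Problems in Engineering*, 2021.

[2] T. Matsui, "NP-hardness of linear multiplicative programming and related problems," *Journal of Global Optimization*, vol. 9, 1996.

[3] D. Depetrini and M. Locatelli, "A FPTAS for a class of linear multiplicative problems," *Computational Optimization and Applications*, vol. 44, 2009.

[4] M. Locatelli, "Approximation algorithm for a class of global optimization problems," *Journal of Global Optimization*, vol. 55, 2013.

[5] S. Mittal and A. S. Schulz, "An FPTAS for optimizing a class of low-rank functions over a polytope," *Mathematical Programming*, vol. 141, 2013.

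[6] C. H. Papadimitriou and M. Yannakakis, "On the approximability of trade-offs and optimal access of Web sources," in *Proceedings of FOCS*, 2000.

[7] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, 1974.

[8] E. M. Bronshtein and L. D. Ivanov, "The approximation of convex sets by polyhedra," *Siberian Mathematical Journal*, vol. 16, 1975.

[9] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, vol. 35, 1988.

[10] S. Arya, G. D. da Fonseca, and D. M. Mount, "Optimal area-sensitive bounds for polytope approximation," in *Proceedings of SoCG*, 2012.

[11] M. Naszódi, F. Nazarov, and D. Ryabogin, "Fine approximation of convex bodies by polytopes," arXiv:1705.01867.

[12] T. Schibler, J. Xue, and J. Zhu, "Approximating convex hulls via range queries," arXiv:2603.20943, 2026.

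[13] S. Har-Peled, M. Jones, and S. Rahul, "Active learning a convex body in low dimensions," arXiv:1903.03693.

[14] S. Brânzei and J. Li, "The query complexity of local search and Brouwer in rounds," arXiv:2101.00061.

[15] L. G. Valiant, "Parallelism in comparison problems," *SIAM Journal on Computing*, vol. 4, 1975.

[16] R. Reischuk, "Probabilistic parallel algorithms for sorting and selection," *SIAM Journal on Computing*, vol. 14, 1985.

[17] T. M. Chan, "Geometric applications of a randomized optimization technique," *Discrete & Computational Geometry*, vol. 22, 1999.

[18] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, 1987.

[19] J. Matoušek, *Lectures on Discrete Geometry*, Springer, 2002.
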